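\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}
\newtheorem{example}{\textsc{Example}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\glob}{\textnormal{glob}}
\newcommand{\het}{\textnormal{het}}
\newcommand{\pval}{\mathrm{pval}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Var}{\mathrm{Var}}
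\newcommand{\hu}{\widehat{u}}
\newcommand{\upi}{\underline{\pi}}
\newcommand{\one}{\mathbf{1}}

\title{Detecting Treatment Effects Below the Estimation Rate\\ with Convex Model Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization tests built on machine learning (ML) models are valid in finite samples, but their power guarantees for a general model class require an effect large enough to be estimated. We show that convexity of the class allows much smaller effects to be detected. We consider Bernoulli experiments with bounded outcomes, no interference, and an effect function $h$ in a bounded convex class that contains zero. Our test shrinks the training labels until the fitted effect has norm of order $n^{-1/2}$, and then randomizes treatments on held-out units. It uses $O(\log n)$ fits. It detects $h$ once the mean square of $h$ exceeds a constant times the sum of $1/n$ and the local Rademacher complexity at radius $n^{-1/2}$, provided that the covariate distribution is known or that $h$ is not concentrated on too few units. If the class has metric entropy $O(\eps^{-p})$ with $p<2$ (in supremum norm in the first case, in empirical $L_2$ norm in the second), this threshold is $O(n^{-1+p/4})$, polynomially below the estimation rate $n^{-2/(2+p)}$. The exponent is optimal in the worst case over such classes, while for $L_2$ entropy with $p\ge2$ some classes permit no gain over estimation. Finally, tests that access the class only by fitting it cannot improve the exponent with polynomially many fits, even on certain classes where the minimax threshold is $1/n$.
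\end{abstract}

\section{Introduction}

Many A/B experiments are run to settle a preliminary question: does the treatment change the outcome for anyone? A platform may expect a new feature to help some users and hurt others, with no clear idea of which. The average effect then says little, and it is natural to let an ML model search for the pattern.

\citet{guo2025} showed how to do so without losing finite-sample validity. They compare the cross-validation errors of outcome models with and without the treatment, and calibrate the difference by randomization. Their power theorem applies to least squares over a general function class. It is informative when the gain in prediction from using the treatment exceeds both $n^{-1/2}$ and the Rademacher complexity of the class. Localization can lower such a threshold to the rate at which the effect is estimated. In either form, the test is shown to succeed because the model has learned the effect.

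One reason to test rather than estimate is that testing should need less data. In a linear model with $D$ parameters, the squared estimation error is of order $D/n$, but an effect with mean square of order $\sqrt D/n$ can be detected. Similar gains are known for smoothness classes, through statistics tailored to a basis or a kernel. An ML class usually comes with neither. We have only a routine that fits it and, at best, a bound on its complexity. Is detection still easier than estimation? By how much? And can the fitting routine deliver the gain?

In this paper, we answer these questions for convex classes, such as convex hulls of trees or neurons, additive models of bounded variation, and shape-constrained models. Let $\psi_n(r)$ be the Rademacher complexity of the functions in the class with norm at most $r$. Estimation is governed by the fixed point of $\psi_n(r)=r^2$. We show that detection is governed by the same function at a much smaller radius. An effect $h$ in the class is detected when
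\begin{equation}\label{eq:informal}
 \|h\|^2\ \gtrsim\ \psi_n(n^{-1/2})+n^{-1}.
\end{equation}
This holds in Bernoulli experiments with bounded outcomes and no interference, for bounded convex classes containing zero. If the covariate distribution is known, it holds for every $h$ in the class (Theorem~\ref{thm:known}). Otherwise there is one more term, which matters only for effects carried by few units and cannot be removed in a fixed design (Theorem~\ref{thm:fixed}). The test applies the fitting routine to labels that have been divided by a large constant. The resulting fit is a very poor estimate of $h$, but convexity forces it to be correlated with $h$.

Under a metric entropy bound of order $\eps^{-p}$ with $p<2$, in the norms specified in Corollary~\ref{cor:entropy}, the right side of \eqref{eq:informal} is at most of order $n^{-1+p/4}$. This is polynomially smaller than the estimation rate $n^{-2/(2+p)}$. Three further results show that the method and the exponent are the right ones. First, cross-validated least squares without shrinkage can have trivial power at the scale $D/n$ in a convex class of dimension $D+1$ (Section~\ref{sec:compare}). Second, for some convex classes with entropy exponent $p$, no test improves on $n^{-1+p/4}$, and for $p\ge2$ the gain over estimation can vanish (Section~\ref{sec:info}). Third, there are classes with the same entropy bound in which effects of order $1/n$ are detectable, yet any test that only fits the class needs more than $\exp(cn^{p/4})$ fits to improve on $n^{-1+p/4}$ (Section~\ref{sec:oracle}). Section~\ref{sec:het} extends the known-distribution result to treatment effect heterogeneity.

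\subsection{Related Work}

Our starting point is the ML-assisted version of Fisher's randomization test \citep{fisher1935} in \citet{guo2025}. Their theorem allows nonconvex and misspecified classes, which ours do not. Choosing a statistic on one part of the data and testing on another goes back at least to \citet{cox1975}; see \citet{tansey2022} for randomization tests, and \citet{zheng2026} for a way to avoid splitting in panel experiments. \citet{lundborg2024} and \citet{gerber2023} prove that split tests attain minimax rates in particular smooth, discrete and Gaussian models. The latter authors also stress that a predictor used for testing should have small variance as well as a signal, a principle that our stopping rule follows.

Minimax detection has mostly been studied one geometry at a time \citep{ingster2003}. Sharp rates are known for Besov bodies \citep{lepski1999}, $\ell_p$ bodies \citep{baraud2002}, ellipses \citep{wei2020}, and quadratically convex orthosymmetric sets \citep{neykov2023}. The closest result to \eqref{eq:informal} is due to \citet{wei2019}. For a convex \emph{cone} in the Gaussian sequence model, they show that the squared radius of the likelihood ratio test is at most of the order of the Gaussian width of the cone intersected with the unit ball. This gives little for a bounded infinite-dimensional class, whose conic hull is often dense in the whole space. \citet{han2022} describe the limiting behavior of the likelihood ratio test for general convex sets. We obtain a width bound for arbitrary convex sets by changing the test.

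For estimation there is a general theory based on entropy and local complexity \citep{yang1999,bartlett2005,chatterjee2014}. \citet{jia2025} pose the goal of an entropy theory for testing. For orthosymmetric convex sets they bound testing complexity from \emph{below} in terms of estimation complexity. We give the sharp worst-case bound from \emph{above}, for $p<2$ and without symmetry. To our knowledge, it was not known that detection is polynomially easier than estimation throughout this range, or that a fitting routine suffices to obtain the gain.

\section{Setup and Main Method}

We observe covariates $X_i\in\cX$, treatments $Z_i\in\{0,1\}$ and outcomes $Y_i=Y_i(Z_i)$ for $n$ units, and write $\bX=(X_1,\dots,X_n)$. Potential outcomes follow the model
\begin{equation}\label{eq:model}
 Y_i(z)=b(X_i)+z\,h(X_i)+\eps_i(z).
\end{equation}
The baseline $b$ is unrestricted, apart from the bound on outcomes below. When $\eps_i(0)=\eps_i(1)$, this is the model of \citet{guo2025} without spillovers. Letting the errors depend on $z$ accommodates binary outcomes.

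\begin{assumption}\label{asmp:design}
The $Z_i$ are i.i.d.\ Bernoulli$(\pi)$ with known $\pi\in(0,1)$, independent of the covariates and errors. Given $\bX$, the pairs $(\eps_i(0),\eps_i(1))$ are independent with mean zero. Moreover, $|Y_i(z)|\le\upi\coloneqq\min\{\pi,1-\pi\}$.
\end{assumption}

The numerical bound is a choice of units. We work with the transformed outcome
\[
 V_i=\frac{Z_i-\pi}{\pi(1-\pi)}\,Y_i,\qquad\text{which satisfies}\qquad |V_i|\le1,\quad \E(V_i\mid\bX)=h(X_i).
\]
Let $\|u\|_n^2=n^{-1}\sum_iu(X_i)^2$ and $\|u\|_{n,4}^4=n^{-1}\sum_iu(X_i)^4$. When the covariates are i.i.d.\ from $P_X$, we use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_X)$.

\subsection{Randomization Tests with Shrunken Fits}

The null hypothesis is
\[
 H_0^{\glob}:\ Y_i(1)=Y_i(0)\ \text{ for all } i.
\]
The analyst supplies a class $\cH$ of candidate effect functions. Fix $L\in[1,n]$ and set
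\[
 \delta=\sqrt{L/n}.
\]
For level $\alpha$ and power $1-\beta$, one takes $L\ge\max\{\log(1/\alpha),\log(4/\beta)\}$. There is no other tuning parameter. Our first procedure uses only the covariates of the experimental units.

\begin{procedure}[Unknown covariate distribution]\label{proc:fixed}\leavevmode
\begin{enumerate}
\item Place each unit in the held-out set $I$ independently with probability $1/2$. Draw independent labels $B_i\in\{-1,1\}$, with mean $V_i$ for $i\notin I$ and mean $0$ for $i\in I$.
\item For $\lambda=1,2,4,\dots$, compute the least squares fit
\[
 u_\lambda\in\operatorname*{arg\,min}_{u\in\cH}\ \sum_{i=1}^n\bigl(B_i/\lambda-u(X_i)\bigr)^2 .
\]
Stop at the first $\lambda$ with $\|u_\lambda\|_n\le\delta$, and call this fit $\hu$.
\item Let $T=\sum_{i\in I}\hu(X_i)V_i$. Let $T^*$ be the same statistic with $(Z_i)_{i\in I}$ redrawn from the design, keeping the outcomes and $\hu$ fixed. Report $\pval=\P^*(T^*\ge T)$, where $\P^*$ refers to the redrawn treatments.
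\end{enumerate}
\end{procedure}

An online platform often knows the covariate distribution of the population from which it samples. The first two steps can then be simplified.

\begin{procedure}[Known covariate distribution]\label{proc:known}
Let $n=2m$ and $I=\{m+1,\dots,n\}$. For $\lambda=1,2,4,\dots$, compute
\[
 u_\lambda\in\operatorname*{arg\,min}_{u\in\cH}\ \Bigl\{\lambda\|u\|^2-\frac2m\sum_{i=1}^mV_i\,u(X_i)\Bigr\}.
\]
Let $\hu$ be the first fit with $\|u_\lambda\|\le\delta$, and apply Step 3 of Procedure~\ref{proc:fixed}.
\end{procedure}

\begin{theorem}\label{thm:valid}
Under Assumption~\ref{asmp:design} and $H_0^{\glob}$, both procedures satisfy $\P(\pval\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$.
\end{theorem}
\begin{proof}
Under the null, the outcomes do not depend on the treatments. The fit $\hu$ does not use the held-out treatments. Given the covariates, the outcomes, $I$ and $\hu$, the statistics $T$ and $T^*$ therefore have the same distribution.
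\end{proof}

\begin{remark}
Step 3 involves no refitting, so Monte Carlo approximation of the $p$-value is cheap. Our power results refer to the exact $p$-value. When $\pi=1/2$, the reduction in held-out squared error from predicting $Y_i$ by $(Z_i-1/2)\hu(X_i)$ rather than by zero is $T/2-\sum_{i\in I}\hu(X_i)^2/4$. The test then compares prediction errors with and without the treatment, as in \citet{guo2025}. What is new is the way the model is trained.
\end{remark}

\subsection{Why Shrinkage Works}

Both procedures maximize $2\xi(u)-\lambda\|u\|^2$ over $\cH$, for a linear functional $\xi$ and a suitable norm. The following deterministic lemma is the basis of all our upper bounds.

\begin{lemma}\label{lem:key}
Let $\cH$ be a convex set containing $0$ in a space with a semi-inner product, and let $\xi$ be linear. Let $u_\lambda$ maximize $2\xi(u)-\lambda\|u\|^2$ over $\cH$, and let $\hu$ be the first of $u_1,u_2,u_4,\dots$ with norm at most $\delta$. Then $\lambda\|u_\lambda\|^2\le\xi(u_\lambda)$ for all $\lambda$. Moreover, for every $h\in\cH$ and $a\ge0$,
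\begin{equation}\label{eq:key}
 \langle\hu,h\rangle\le a\delta^2\quad\Longrightarrow\quad \xi(h)\le(1+4a)\,\xi(\hu)+a\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
By convexity and first-order optimality,
\begin{equation}\label{eq:vi}
 \xi(v-u_\lambda)\le\lambda\langle u_\lambda,v-u_\lambda\rangle\qquad\text{for all }v\in\cH.
\end{equation}
Taking $v=0$ gives the first claim, and in particular $\xi(\hu)\ge0$. Now let $\lambda$ be the value at which we stop. Taking $v=h$ and using the premise of \eqref{eq:key} gives
\[
 \xi(h)\le\xi(\hu)+\lambda a\delta^2 .
\]
If $\lambda=1$, we are done. Otherwise $v=u_{\lambda/2}$ has $\|v\|>\delta\ge\|\hu\|$. Apply \eqref{eq:vi} at $\lambda$ with the point $v$, and at $\lambda/2$ with the point $\hu$. Adding the two inequalities and using Cauchy--Schwarz,
\[
 0\le\langle2\hu-v,\,v-\hu\rangle\le(2\|\hu\|-\|v\|)(\|v\|-\|\hu\|).
\]
Hence $\|\hu\|>\delta/2$, and so $\lambda\delta^2\le4\lambda\|\hu\|^2\le4\xi(\hu)$.
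\end{proof}

In our setting, $\xi(h)$ is of order $\|h\|^2$. If $\hu$ is nearly uncorrelated with $h$, then $\xi(\hu)$ only measures how well a function of norm $\delta$ can fit noise. By \eqref{eq:key}, this cannot happen once $\|h\|^2$ exceeds the complexity of the class at radius $\delta$. Thus $\langle\hu,h\rangle$ is at least a large multiple of $\delta^2=L/n$, which is enough for a held-out test of a function with norm at most $\delta$. Note that $\|h\|$ may be far larger than $\delta$, and $\hu$ need not be close to $h$ even in direction.

The lemma also bounds the cost. If the functions in $\cH$ are bounded by $1$, then $\|u_\lambda\|^2\le1/\lambda$, and both procedures stop after at most $2+\log_2n$ fits.

\section{Power Analysis}\label{sec:power}

We impose the following condition on the model class. As usual, we take for granted that the minimizers exist and that the fits and suprema below are measurable.

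\begin{assumption}\label{asmp:class}
The class $\cH$ is convex and contains $0$ and $h$. Its functions are bounded in absolute value by $1/2$.
\end{assumption}

The constant $1/2$ is again a choice of units. For independent random signs $\sigma_i$, define the empirical and population local Rademacher complexities
\[
 \widehat\psi_n(r)=\E_\sigma\sup_{u\in\cH,\ \|u\|_n\le r}\Bigl|\frac1n\sum_{i=1}^n\sigma_iu(X_i)\Bigr|,\qquad
 \psi_n(r)=\E_{\bX,\sigma}\sup_{u\in\cH,\ \|u\|\le r}\Bigl|\frac1n\sum_{i=1}^n\sigma_iu(X_i)\Bigr|.
\]
Our first result holds for any fixed covariates. Proofs for this section are in Appendix~\ref{app:power}.

\begin{theorem}\label{thm:fixed}
Suppose Assumptions~\ref{asmp:design} and \ref{asmp:class} hold. There is a universal constant $C$ such that, if
\begin{equation}\label{eq:fixed}
 \|h\|_n^2\ \ge\ C\Bigl\{\delta^2+\widehat\psi_n(\delta)+\frac{\|h\|_{n,4}^2}{\delta}\,\widehat\psi_n(\delta)\Bigr\},
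\end{equation}
then Procedure~\ref{proc:fixed} satisfies $\P(\pval\le e^{-L}\mid\bX)\ge1-3e^{-L}$.
\end{theorem}

To interpret the last term, let $\kappa(h)=\|h\|_{n,4}^4/\|h\|_n^4$. An effect of constant magnitude on $n'$ units, and zero elsewhere, has $\kappa(h)=n/n'$. The last term can be dropped, at the price of doubling $C$, whenever
\begin{equation}\label{eq:kurt}
 \kappa(h)\le\bigl\{\delta/(2C\widehat\psi_n(\delta))\bigr\}^2 .
\end{equation}
Some term of this kind is necessary. Take $n'$ units with distinct covariates, and let $\cH$ contain all functions that are bounded by $1/2$ on these units and vanish elsewhere. Then $\widehat\psi_n(\delta)\le\delta\sqrt{n'/n}$. Draw $h(X_i)=\pm1/2$ independently on these units and use the binary outcomes in \eqref{eq:binary} below. The data have exactly the null distribution, although $\|h\|_n^2=n'/(4n)$ is much larger than $\delta^2+\widehat\psi_n(\delta)$ when $n'\gg L$.

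When the covariate distribution is known, no condition on the shape of $h$ is needed.

\begin{theorem}\label{thm:known}
Suppose Assumptions~\ref{asmp:design} and \ref{asmp:class} hold, and the units are i.i.d.\ with known $P_X$. There is a universal constant $C$ such that, if
\begin{equation}\label{eq:known}
 \|h\|^2\ \ge\ C\bigl\{\delta^2+\psi_n(\delta)\bigr\},
\end{equation}
then Procedure~\ref{proc:known} satisfies $\P(\pval\le e^{-L})\ge1-4e^{-L}$.
\end{theorem}

For comparison, the signal strength in \citet[Proposition 1]{guo2025} is $\Delta=\pi(1-\pi)\|h\|^2$ for a well-specified model. Their type II error bound has exponent of order $n\Delta^2$, and their proof requires $\Delta$ to exceed a global Rademacher complexity. The thresholds above are as small as $L/n$ for simple classes. They also do not involve the complexity of the baseline.

Let $N(\eps,\cH,d)$ be the number of balls of radius $\eps$ needed to cover $\cH$ in the norm $d$.

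\begin{corollary}\label{cor:entropy}
Suppose Assumptions~\ref{asmp:design} and \ref{asmp:class} hold, and let $0<p<2$ and $A>0$. There are constants $C_1,c_1>0$, depending only on $(A,p)$, such that the following holds with
\[
 \rho_n=C_1\bigl\{L/n+L^{1/2-p/4}\,n^{-1+p/4}\bigr\}.
\]
\begin{enumerate}[(a)]
\item If $\log N(\eps,\cH,\|\cdot\|_n)\le A\eps^{-p}$ for all $\eps>0$, then the conclusion of Theorem~\ref{thm:fixed} holds whenever $\|h\|_n^2\ge\rho_n$ and $\kappa(h)\le c_1n^{1-p/2}$.
\item If the units are i.i.d.\ with known $P_X$ and $\log N(\eps,\cH,\|\cdot\|_\infty)\le A\eps^{-p}$ for all $\eps>0$, then the conclusion of Theorem~\ref{thm:known} holds whenever $\|h\|^2\ge\rho_n$.
\end{enumerate}
\end{corollary}

For classes whose $L_2$ entropy has exact order $\eps^{-p}$, the minimax squared error of nonparametric regression is of order $n^{-2/(2+p)}$ \citep{yang1999}. Since
\[
 \Bigl(1-\frac p4\Bigr)-\frac2{2+p}=\frac{p(2-p)}{4(2+p)}>0,
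\]
the detection threshold is polynomially smaller for every $p\in(0,2)$. In the following examples $L$ is fixed and the classes are scaled to satisfy Assumption~\ref{asmp:class}.

\begin{example}[Ensembles]
Let $\cH$ be the closed convex hull of $0$ and a bounded dictionary whose $L_2(Q)$ covering numbers are $O(\eps^{-\nu})$, uniformly over probability measures $Q$. Trees of fixed depth and single neurons in a fixed dimension are such dictionaries. Then $p=2\nu/(\nu+2)$ \citep[Theorem 2.6.9]{vaart1996}. Part (a) gives the threshold $n^{-(\nu+4)/(2\nu+4)}$ for effects that satisfy its condition on $\kappa(h)$. The estimation rate given by the same entropy bound is $n^{-(\nu+2)/(2\nu+2)}$.
\end{example}

\begin{example}[Additive models]
Let $\cH$ consist of sums of a fixed number of univariate functions with bounded supremum norm and total variation. Then $p=1$ in every $L_2(Q)$ \citep[Theorem 2.7.5]{vaart1996}. Part (a) gives $n^{-3/4}$ for effects with $\kappa(h)\le c_1\sqrt n$, while the estimation rate is $n^{-2/3}$.
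\end{example}

\begin{example}[Convex effects]
Bounded Lipschitz convex functions on $[0,1]^d$ have $p=d/2$ in supremum norm \citep{bronshtein1976}. For $d\le3$ and known $P_X$, part (b) gives $n^{-1+d/8}$, while the entropy bound gives $n^{-4/(4+d)}$ for estimation.
\end{example}

These are upper bounds, and a test designed for a particular class can do better. For instance, Sobolev ellipsoids have the faster minimax threshold $n^{-4/(4+p)}$ \citep{ingster2003}. Section~\ref{sec:limits} shows that such improvements cannot follow from entropy alone, and cannot be obtained in general from a fitting routine.

\subsection{Comparison to Cross-Validated Least Squares}\label{sec:compare}

One might suspect that ordinary least squares achieves the same threshold and that only its analysis was loose. This is not so. Here and in Section~\ref{sec:limits}, we take $\pi=1/2$ and binary outcomes
\begin{equation}\label{eq:binary}
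 Y_i(z)\in\{-\tfrac12,\tfrac12\},\qquad \E\{Y_i(z)\mid\bX\}=(z-\tfrac12)\,h(X_i).
\end{equation}
The two potential outcomes are generated from a common uniform variable, so that $H_0^{\glob}$ holds when $h=0$. In this model $V_i\in\{-1,1\}$.

Consider Procedure 1 of \citet{guo2025} with $k\ge2$ fixed folds of equal size and $R$ randomizations. Let the model with treatment be least squares over $\{(x,z)\mapsto(z-\frac12)u(x):u\in\cH\}$, with fitted value zero at covariate values absent from the training set. The model without treatment is arbitrary.

\begin{proposition}\label{prop:ls}
For every $1\le D\le n/2$, there are a covariate distribution, a class $\cH$ of dimension $D+1$, and an effect $h$ satisfying Assumption~\ref{asmp:class}, such that $\|h\|^2\ge D/(200n)$ and the level-$\alpha$ cross-validated test has power at most
\[
 \alpha+625k/D+2k(R+1)e^{-D/90}.
\]
\end{proposition}

Any class of dimension $D+1$ has $\psi_n(\delta)\le\delta\sqrt{(D+1)/n}$. Procedure~\ref{proc:known} therefore detects every effect in this class with mean square at least $C(L+\sqrt{L(D+1)})/n$. In the example, least squares spends the whole budget allowed by the convex constraint on fitting noise, and none on the signal. Dividing the labels by $\lambda$ makes the noise cheap to fit.

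\subsection{Sample Size Determination}

Condition~\eqref{eq:known} depends on the class and the covariate distribution, but not on pilot outcomes. To plan for effects with $\|h\|^2\ge s$, it suffices to choose $n$ so that $C\{L/n+\psi_n(\sqrt{L/n})\}\le s$. The complexity can be evaluated by fitting random signs on historical covariates. Under Corollary~\ref{cor:entropy} and for fixed $L$, a sample size of order $s^{-4/(4-p)}$ suffices, compared with $s^{-(2+p)/2}$ for estimation to squared error $s$. Our constants are not optimized, so this rule describes scaling and is conservative as a numerical recipe.

\section{Limits of Detection}\label{sec:limits}

The lower bounds in this section use i.i.d.\ units, a known covariate distribution, and the outcomes in \eqref{eq:binary}. They apply to all level-$\alpha$ tests of the stated kind, whether or not they use randomization. The classes may depend on $n$, but their entropy bounds do not. Proofs are in Appendix~\ref{app:lower}.

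\subsection{Tests That Know the Class}\label{sec:info}

\begin{theorem}\label{thm:lower}
For every $p>0$ there is a constant $A_p$ such that, for every $n$, one can find a covariate distribution and a symmetric convex class $\cH$, bounded by $1/2$, with the following properties.
\begin{enumerate}[(a)]
\item If $p<2$, then $\log N(\eps,\cH,\|\cdot\|_\infty)\le A_p\eps^{-p}$ for all $\eps>0$. Every level-$\alpha$ test has power at most $\alpha+0.04$ against some $h\in\cH$ with $|h|$ constant and $\|h\|^2\ge n^{-1+p/4}/20$.
\item If $p\ge2$, then $\log N(\eps,\cH,L_2(Q))\le A_p\eps^{-p}$ for all $\eps>0$ and all probability measures $Q$. Every level-$\alpha$ test has power at most $\alpha+0.04$ against some $h\in\cH$ with $|h|$ constant and $\|h\|^2=n^{-2/(2+p)}/4$.
\end{enumerate}
\end{theorem}

The effects in part (a) have $\kappa(h)=1$, so the bound matches both parts of Corollary~\ref{cor:entropy} for fixed $L$, without logarithmic factors. Part (b) shows that $p<2$ is exactly the range in which convexity and entropy guarantee a threshold below the estimation rate. The mixtures in the proof are of the sparse type familiar from \citet{lepski1999} and \citet{baraud2002}.

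\subsection{Tests That Only Fit the Class}\label{sec:oracle}

On an easier class, a more elaborate use of the fitting routine might conceivably reach the minimax threshold. To examine this, let $\cX$ be finite. A \emph{fit} takes a convex differentiable objective on $\R^{\cX}$ and returns a minimizer over $\cH$. This covers weighted and penalized least squares with arbitrary labels, as well as linear optimization. A \emph{fit-based test} sees the data and $P_X$, and learns about $\cH$ only through fits, which it may choose adaptively. It must have level $\alpha$ for every convex class and every choice of minimizers. Both of our procedures are fit-based.

Let $P_X$ be uniform on $\{1,\dots,D\}$. For $v\in\{-1,1\}^D$, define
\[
 \cH_0=\{u:\|u\|\le n^{-1/2}\},\qquad \cH_v=\conv(\cH_0\cup\{rv,-rv\}),\qquad r^2=\frac{\sqrt D}{30n}.
\]

\begin{theorem}\label{thm:oracle}
Let $4\le D\le n/4$. Each $\cH_v$ is convex, bounded by $1/2$, and has $\psi_n(\delta)\le\sqrt{LD}/n$. If $0<p<2$ and $D\le n^{p/2}$, then $\log N(\eps,\cH_v,\|\cdot\|_\infty)\le A_p\eps^{-p}$ for all $\eps>0$. Moreover:
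\begin{enumerate}[(a)]
\item For each $v$, there is a test with level $e^{-L}$ and power at least $1-e^{-L}$ against every $h\in\cH_v$ with $\|h\|^2\ge CL/n$, where $C$ is universal.
\item For every fit-based test that makes at most $\exp(\sqrt D)$ fits, there are a vector $v$ and a choice of minimizers over $\cH_v$ such that its power against $h=rv$ is at most $\alpha+0.04$.
\end{enumerate}
\end{theorem}

With $D=\lfloor n^{p/2}\rfloor$ and $L$ fixed, the minimax threshold for each $\cH_v$ is $O(1/n)$. Yet the best threshold that a fit-based test can guarantee over these classes has order $n^{-1+p/4}$, whether it uses $2+\log_2n$ fits or $\exp(\sqrt D)$ of them. The construction hides one long direction behind a small ball, as in oracle lower bounds for the diameter of a convex body \citep{brieden2001}. Here we must also show that the experimental data do not help the test to find that direction.

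\section{Treatment Effect Heterogeneity}\label{sec:het}

We now test whether the effect is constant:
\[
 H_0^{\het}:\ \text{there is a }\tau\text{ such that }Y_i(1)-Y_i(0)=\tau\text{ for all }i.
\]
Following \citet{ding2016} and \citet{guo2025}, we maximize a randomization $p$-value over $\tau$. Suppose $P_X$ is known, and let $\cH^\circ=\{u-\E u(X):u\in\cH\}$. Compute $\hu$ once, by Procedure~\ref{proc:known} with the class $\cH^\circ$. Let $\pval(\tau)$ be the $p$-value from Step 3 with the outcomes replaced by $Y_i-\tau Z_i$, which are held fixed under randomization. Define
\[
 \pval^{\het}=\sup_{|\tau|\le2\upi}\pval(\tau).
\]
Write $\psi_n^\circ$ for the population local complexity of $\cH^\circ$.

\begin{theorem}\label{thm:het}
Suppose Assumption~\ref{asmp:design} holds and the units are i.i.d.\ with known $P_X$. Under $H_0^{\het}$, we have $\P(\pval^{\het}\le\alpha)\le\alpha$ for all $\alpha$. If Assumption~\ref{asmp:class} holds and
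\[
 \Var\{h(X)\}\ge C\{\delta^2+\psi_n^\circ(\delta)\}
\]
for a universal constant $C$, then $\P(\pval^{\het}\le e^{-L})\ge1-6e^{-L}$.
\end{theorem}

The proof is in Appendix~\ref{app:power}. Centering at most doubles distances in supremum norm. Under the entropy condition of Corollary~\ref{cor:entropy}(b), heterogeneity is therefore detected at the same rate $n^{-1+p/4}$, despite the maximization over $\tau$.

\section{Conclusion}

We have shown that a routine for fitting a bounded convex class can detect effects in that class which are too small to estimate, if the covariate distribution is known or the effect is sufficiently spread out. The relevant quantity is the local complexity at radius $n^{-1/2}$. For entropy exponents $p<2$, the resulting rate is optimal in the worst case, both over classes with that entropy and over tests restricted to fitting. The same argument applies to any closed convex set in the Gaussian sequence model (Appendix~\ref{app:gauss}).

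Several questions remain. Our power guarantees require the class to contain the effect, and it would be useful to allow substantial misspecification. We have not treated interference or dependent designs. Finally, the results are theoretical. The random labels and the single split in Procedure~\ref{proc:fixed} cost constant factors, and their practical importance has yet to be assessed.

\begin{thebibliography}{99}

\bibitem[Baraud(2002)]{baraud2002}
Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8:577--606.

\bibitem[Bartlett et~al.(2005)]{bartlett2005}
Bartlett, P.~L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. \emph{Annals of Statistics}, 33:1497--1537.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

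\bibitem[Brieden et~al.(2001)]{brieden2001}
Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lov\'asz, L., and Simonovits, M. (2001). Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48:63--105.

\bibitem[Bronshtein(1976)]{bronshtein1976}
Bronshtein, E.~M. (1976). $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17:393--398.

\bibitem[Carl(1985)]{carl1985}
Carl, B. (1985). Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. \emph{Annales de l'Institut Fourier}, 35:79--118.

\bibitem[Chatterjee(2014)]{chatterjee2014}
Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 42:2340--2381.

\bibitem[Cox(1975)]{cox1975}
Cox, D.~R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika}, 62:441--444.

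\bibitem[Ding et~al.(2016)]{ding2016}
Ding, P., Feller, A., and Miratrix, L. (2016). Randomization inference for treatment effect variation. \emph{Journal of the Royal Statistical Society, Series B}, 78:655--671.

\bibitem[Fisher(1935)]{fisher1935}
Fisher, R.~A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.

\bibitem[Gerber et~al.(2023)]{gerber2023}
Gerber, P.~R., Han, Y., and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

\bibitem[Guo et~al.(2025)]{guo2025}
Guo, W., Lee, J., and Toulis, P. (2025). ML-assisted randomization tests for detecting treatment effects in A/B experiments. arXiv:2501.07722.

\bibitem[Han et~al.(2022)]{han2022}
Han, Q., Sen, B., and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. \emph{Annals of Statistics}, 50:376--406.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
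Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Jia and Polyanskiy(2025)]{jia2025}
Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

\bibitem[Leiner et~al.(2025)]{leiner2025}
Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{Journal of the American Statistical Association}, 120:135--146.

\bibitem[Lepski and Spokoiny(1999)]{lepski1999}
Lepski, O.~V. and Spokoiny, V.~G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. \emph{Bernoulli}, 5:333--358.

\bibitem[Lundborg et~al.(2024)]{lundborg2024}
Lundborg, A.~R., Kim, I., Shah, R.~D., and Samworth, R.~J. (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Annals of Statistics}, 52:2851--2878.

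\bibitem[Neykov(2023)]{neykov2023}
Neykov, M. (2023). Signal detection with quadratically convex orthosymmetric constraints. arXiv preprint.

\bibitem[Tansey et~al.(2022)]{tansey2022}
Tansey, W., Veitch, V., Zhang, H., Rabadan, R., and Blei, D.~M. (2022). The holdout randomization test for feature selection in black box models. \emph{Journal of Computational and Graphical Statistics}, 31:151--162.

\bibitem[van~der Vaart and Wellner(1996)]{vaart1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wei and Wainwright(2020)]{wei2020}
Wei, Y. and Wainwright, M.~J. (2020). The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. \emph{IEEE Transactions on Information Theory}, 66:5110--5129.

\bibitem[Wei et~al.(2019)]{wei2019}
Wei, Y., Wainwright, M.~J., and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Annals of Statistics}, 47:994--1024.

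\bibitem[Yang and Barron(1999)]{yang1999}
Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27:1564--1599.

\bibitem[Zheng and Zhang(2026)]{zheng2026}
Zheng, F. and Zhang, Y. (2026). Fit CATE once: model-assisted randomization tests without sample splitting. arXiv:2605.09116.

\end{thebibliography}

\appendix

\section{Proofs on the Test Power}\label{app:power}

\subsection{Preliminaries}

We use the following inequalities from \citet[Chapters 2, 6 and 12]{boucheron2013}. In each, the variables $W_i$ are independent, and the stated bound holds with probability at least $1-e^{-L}$.
\begin{enumerate}
\item[(H)] \emph{Hoeffding.} If $|W_i|\le c_i$, then $\sum_i(W_i-\E W_i)\le(2L\sum_ic_i^2)^{1/2}$.
\item[(B)] \emph{Bernstein.} If the $W_i$ are centered and bounded by $b$, with total variance at most $s$, then $\sum_iW_i\le\sqrt{2sL}+bL/3$.
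\item[(C)] \emph{Convex concentration.} If $|W_i|\le1$ and $F$ is convex and $\ell$-Lipschitz in Euclidean norm, then $F(W)\le\E F(W)+\ell\sqrt{8L}$.
\item[(T)] \emph{Bousquet's form of Talagrand's inequality.} Let the $W_i$ be i.i.d.\ and $\Psi=\sup_f\sum_if(W_i)$, where each $f(W_i)$ is centered and bounded by $b$, and each sum has variance at most $s$. Then $\Psi\le\E\Psi+\sqrt{2L(s+2b\,\E\Psi)}+bL/3$.
\end{enumerate}
Under randomization, $T^*$ is a sum of independent centered terms bounded by $|\hu(X_i)|$. Hoeffding's inequality therefore gives, whenever $T>0$,
\begin{equation}\label{eq:pbound}
 \pval\le\exp\{-T^2/(2S)\},\qquad S=\sum_{i\in I}\hu(X_i)^2 .
\end{equation}
Lemma~\ref{lem:key} is unchanged if $\xi$, the inner product and $\delta^2$ are multiplied by a common positive constant. We use this to work with sums instead of averages.

\subsection{Proof of Theorem~\ref{thm:fixed}}

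Condition on $\bX$ throughout, and write $u_i=u(X_i)$. Define
\[
 x^2=\sum_ih_i^2,\qquad q^2=\sum_ih_i^4\le x^2/4,\qquad w=n\widehat\psi_n(\delta),\qquad c=\sum_i\hu_ih_i .
\]
Let $\xi(u)=\sum_iB_iu_i$ and $U=\{u\in\cH:\sum_iu_i^2\le L\}$. Then $\hu\in U$, and $\hu$ is a function of $B=(B_1,\dots,B_n)$. The $B_i$ are independent with $\E B_i=h_i/2$. Set
\[
 y=\frac{2q}{3\sqrt L},\qquad a=6+y .
\]

\noindent\underline{Step 1. The fit is correlated with the effect.}
Let $\Psi=\sup_{u\in U}|\sum_i(B_i-h_i/2)u_i|$. Symmetrization gives $\E\Psi\le2w$, because the $\sigma_iB_i$ are independent random signs. As a function of $B$, $\Psi$ is convex and $\sqrt L$-Lipschitz. By (C) and (H), with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:events}
 \Psi\le2w+3L,\qquad \xi(h)\ge x^2/2-x\sqrt{2L}.
\end{equation}
Suppose that \eqref{eq:events} holds and $c\le aL$. Then $\xi(\hu)\le aL/2+2w+3L$, and Lemma~\ref{lem:key} gives
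\begin{align*}
 x^2/2-x\sqrt{2L}&\le(1+4a)(aL/2+2w+3L)+aL\\
 &=(2y^2+37.5y+156)L+(8y+50)w .
\end{align*}
Since $y\sqrt L\le x/3$, this implies
\[
 \tfrac5{18}x^2\le14x\sqrt L+156L+(8y+50)w .
\]
Using $14x\sqrt L\le x^2/9+441L$, we obtain
\[
 x^2\le3582L+\bigl(300+32q/\sqrt L\bigr)w .
\]
Now $x^2=n\|h\|_n^2$ and $q/\sqrt L=\|h\|_{n,4}^2/\delta$. The last display thus contradicts \eqref{eq:fixed} with $C=4000$. Hence $c>aL$ on the event \eqref{eq:events}.

\noindent\underline{Step 2. The held-out units retain the correlation.}
The quantity $c$ sums over all units, and it could in principle come from the training units alone. The random labels prevent this, because they reveal little about the split. As in data fission \citep{leiner2025}, we condition on the randomized data used for fitting.

The triples $(\one\{i\in I\},B_i,V_i)$ are independent across units. By Bayes' rule,
\[
 \P(i\in I\mid B_i)=\frac1{2+B_ih_i}.
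\]
Given $i\in I$, the label $B_i$ is independent of $V_i$. Therefore
\[
 \E\bigl(\one\{i\in I\}V_i\mid B\bigr)=\frac{h_i}{2+B_ih_i},\qquad
 \Bigl|\frac{h_i}{2+B_ih_i}-\frac{h_i}2\Bigr|\le\frac{h_i^2}3,
\]
where we used $|h_i|\le1/2$. By Cauchy--Schwarz, $\E(T\mid B)\ge c/2-q\sqrt L/3$. Given $B$, the terms of $T$ are independent and bounded by $|\hu_i|$. By (H), with probability at least $1-e^{-L}$,
\[
 T\ge c/2-q\sqrt L/3-\sqrt2\,L .
\]

\noindent\underline{Step 3. Bound the $p$-value.}
On the events of Steps 1 and 2, $c>6L+2q\sqrt L/3$, and so $T\ge(3-\sqrt2)L\ge\sqrt2\,L$. Since $S\le L$, inequality \eqref{eq:pbound} gives $\pval\le e^{-L}$. \qed

\subsection{Proofs of Theorems~\ref{thm:known} and \ref{thm:het}}

Both results follow from one lemma.

\begin{lemma}\label{lem:known}
Suppose Assumption~\ref{asmp:design} holds and the units are i.i.d. Run Procedure~\ref{proc:known} with a convex class $\cG$ that contains $0$ and is bounded by $1$. Let $\psi$ be its population local complexity at radius $\delta$. Suppose $g\in\cG$ satisfies $\E\{V_1u(X_1)\}=\langle g,u\rangle$ for all $u\in\cG$. If $t\ge4$ and $\|g\|^2\ge70t^2(\delta^2+\psi)$, then with probability at least $1-4e^{-L}$,
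\[
 T\ge(t-2)L\qquad\text{and}\qquad S\le2L .
\]
\end{lemma}
\begin{proof}
Let $\xi(u)=\sum_{i\le m}V_iu(X_i)$ and $c=m\langle g,\hu\rangle$, and note that $m\delta^2=L/2$. Define
\[
 \Psi=\sup_{u\in\cG,\ \|u\|\le\delta}\{\xi(u)-m\langle g,u\rangle\}.
\]
Symmetrization and the contraction principle give $\E\Psi\le2n\psi$, since $|V_i|\le1$. Apply (T) with $b=2$ and $s=L/2$, and apply (B) to $-\xi(g)$. With probability at least $1-2e^{-L}$,
\[
 \Psi\le2\E\Psi+4L\le4n\psi+4L,\qquad \xi(g)\ge m\|g\|^2/2-2L .
\]
If also $c\le tL$, then Lemma~\ref{lem:key} with $a=2t$ gives
\[
 n\|g\|^2/4\le2L+(1+8t)(tL+4n\psi+4L)+tL\le17t^2(L+n\psi).
\]
This contradicts the hypothesis, so $c>tL$ on this event.

Now condition on the training units. The statistic $T$ has mean $c$ and variance at most $L/2$, and its centered terms are bounded by $2$. By (B), $T\ge c-2L$ with probability at least $1-e^{-L}$. The terms of $S$ lie in $[0,1]$ and $\E S\le L/2$, so $\E e^S\le e^{(e-1)L/2}\le e^L$. Markov's inequality gives $\P(S>2L)\le e^{-L}$.
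\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Apply Lemma~\ref{lem:known} with $\cG=\cH$, $g=h$ and $t=4$. Then $T\ge2L$ and $S\le2L$, so \eqref{eq:pbound} gives $\pval\le e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:het}]
Under $H_0^{\het}$, the true $\tau$ satisfies $|\tau|\le2\upi$ and $Y_i-\tau Z_i=Y_i(0)$. The proof of Theorem~\ref{thm:valid} shows that $\pval(\tau)$ is valid, and $\pval^{\het}\ge\pval(\tau)$.

For power, apply Lemma~\ref{lem:known} with $\cG=\cH^\circ$, $g=h-\E h(X)$ and $t=11$. Its condition on $g$ holds because functions in $\cH^\circ$ have mean zero. We obtain $T\ge9L$ and $S\le2L$. The observed statistic for the value $\tau$ is
\[
 T(\tau)=T-\frac\tau\pi\sum_{i\in I}Z_i\,\hu(X_i).
\]
Given the training units, the terms of the last sum are centered and bounded by $1$, with total variance at most $L/2$. By (B), the sum has absolute value at most $4L/3$ with probability at least $1-2e^{-L}$. Thus $T(\tau)\ge6L$ simultaneously for all $|\tau|\le2\upi$. Since $|Y_i-\tau Z_i|\le3\upi$, the randomized terms are centered and bounded by $3|\hu(X_i)|$. Hence
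\[
 \pval(\tau)\le\exp\{-T(\tau)^2/(18S)\}\le e^{-L}\qquad\text{for all }|\tau|\le2\upi. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:entropy}}

Constants in this proof depend only on $(A,p)$. In case (a), Dudley's entropy integral gives
\[
 \widehat\psi_n(\delta)\le\frac{C'}{\sqrt n}\int_0^\delta\eps^{-p/2}\,d\eps\le\frac{C''\delta^{1-p/2}}{\sqrt n}=C''L^{1/2-p/4}n^{-1+p/4}.
\]
The right side of \eqref{eq:kurt} is then at least a constant times $n\delta^p\ge n^{1-p/2}$. Theorem~\ref{thm:fixed} gives the claim.

In case (b), we need the same bound on $\psi_n(\delta)$, at a radius below the usual fixed point. Let $U=\{u\in\cH:\|u\|\le\delta\}$ and $\eps_j=2^{-j}$. Choose $\eps_j$-nets of $U$ in supremum norm, with centers in $U$ and with the net at level $0$ equal to $\{0\}$. Write each $u\in U$ as the sum of the differences between its nearest net points at successive levels. At level $j\ge1$, these differences and their negatives number at most $\exp(H_j)$, where $H_j=C'\eps_j^{-p}$. Each has supremum norm at most $3\eps_j$ and $L_2(P_X)$ norm at most $2\delta$.

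If $\eps_j<\delta$, the maximal form of Hoeffding's inequality bounds the contribution of level $j$ to $\psi_n(\delta)$ by a constant times $\eps_j^{1-p/2}/\sqrt n$. If $\eps_j\ge\delta$, the maximal form of Bernstein's inequality bounds it by a constant times
\[
 \frac{\delta\,\eps_j^{-p/2}}{\sqrt n}+\frac{\eps_j^{1-p}}n\le\frac{2\delta\,\eps_j^{-p/2}}{\sqrt n}.
\]
Here we used $\eps_j^{1-p/2}\le1\le\delta\sqrt n$. Both series are geometric, so $\psi_n(\delta)\le C''\delta^{1-p/2}/\sqrt n$. Theorem~\ref{thm:known} gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:ls}}

Let $\cX=\{0,1,\dots,D\}$. Give mass $1/n$ to each $x\ge1$, and the remaining mass to $0$. With $r^2=D/(100n)$, define
\[
 \cH=\Bigl\{u:\ |u(0)|/r+2\max_{x\ge1}|u(x)|\le1\Bigr\},\qquad h=r\,\one\{x=0\}.
\]
Then $\|h\|^2\ge D/(200n)$. Since $(Y_i-(Z_i-\frac12)u(X_i))^2=(V_i-u(X_i))^2/4$, the fit is least squares of $V_i$ on $\cH$.

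Fix a training set and an assignment. Let $N_1$ be the number of values $x\ge1$ taken by exactly one training unit. Let $S_0$ be the sum of $V_i$ over training units with $X_i=0$. We claim that
\begin{equation}\label{eq:claim}
 N_1>4r|S_0|\quad\Longrightarrow\quad\text{every least squares fit has }u(0)=0 .
\end{equation}
Indeed, suppose $|u(0)|=tr$ with $t>0$, so that $|u(x)|\le(1-t)/2$ for $x\ge1$. Set $u(0)$ to zero, and set $u(X_i)=V_i/2$ at each of the $N_1$ singly observed values. The new function is in $\cH$. The loss at $0$ increases by at most $2tr|S_0|$. The loss at each singly observed value decreases by at least $(1+t)^2/4-1/4\ge t/2$. This proves \eqref{eq:claim}.

The training set has between $n/2$ and $n$ units, so $\E N_1\ge D/(2e)>0.18D$. Resampling one covariate changes $N_1$ by at most $2$, and changes it with probability at most $2D/n$. The Efron--Stein inequality gives $\Var(N_1)\le4D$. Hence $\P(N_1\le0.1D)\le625/D$. For the observed assignment and for each randomized assignment, $|\E S_0|\le nr$. By Hoeffding's inequality, except with probability $2e^{-D/90}$,
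\[
 4r|S_0|\le4r\bigl(nr+0.15\sqrt{nD}\bigr)=0.1D .
\]

Thus all $k(R+1)$ fits vanish at $0$, except with probability $625k/D+2k(R+1)e^{-D/90}$. On that event, the test coincides with the one that imposes $u(0)=0$ and fits each $x\ge1$ by its training mean, clipped to $[-1/2,1/2]$. The statistic of this second test depends on the treatments only through units with $X_i\ge1$. The treatment has no effect on those units, so the second test rejects with probability at most $\alpha$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Preliminaries}

Under \eqref{eq:binary}, the likelihood ratio of $h$ to the null is $\prod_i\{1+V_ih(X_i)\}$. Let $h$ and $h'$ be independent draws from a prior. The $\chi^2$ divergence of the mixture from the null satisfies
\begin{equation}\label{eq:chi}
 1+\chi^2=\E(1+\langle h,h'\rangle)^n\le\E\exp(n\langle h,h'\rangle).
\end{equation}
A level-$\alpha$ test has average power at most $\alpha+\frac12\sqrt{\chi^2}$ under this prior.

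We also need a counting bound. For $\gamma\in(0,1)$ and $k\ge0$,
\begin{equation}\label{eq:count}
 \log\#\{z\in\mathbb Z^m:\|z\|_1\le k\}\le C_\gamma\,k^\gamma m^{1-\gamma}.
\end{equation}
For integer $k$, the count is at most $\binom{2m+k}{k}$. The bound follows from $\log\binom{a+b}a\le a\log(1+b/a)+b\log(1+a/b)$ and $\log(1+t)\le t^\theta/\theta$, used with $\theta=1-\gamma$ and $\theta=\gamma$. The next lemma is a form of Maurey's empirical method; compare \citet{carl1985}.

\begin{lemma}\label{lem:maurey}
Let $\phi_1,\dots,\phi_m$ be $\pm1$-valued functions on a set of $m$ points, and let $K=r\,\conv\{\pm\phi_j\}$. For $0<p<2$ and $\eps>0$,
\[
 \log N(\eps,K,\|\cdot\|_\infty)\le C_p\,m\,t^p,\qquad t=\frac r{\eps\sqrt m}.
\]
\end{lemma}
\begin{proof}
If $\eps\ge r$, one ball suffices, so assume $t>m^{-1/2}$. Choose $q\ge2$ so large that $\gamma=p(q+2)/(2q)<1$. Let $k_0=m\,t^{2q/(q+2)}\ge1$ and $k=\lceil k_0\rceil$.

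Each $u\in K$ is the mean of a distribution on $\{\pm r\phi_j\}$. Averaging $k$ independent draws and applying Hoeffding's inequality at each point, we find a $k$-term average $\bar u$ with
\[
 \sum_x|u(x)-\bar u(x)|^q\le C_q\,m\,(r/\sqrt k)^q .
\]
Round each coordinate of $(u-\bar u)/\eps$ toward zero to obtain $z\in\mathbb Z^m$. Then $\|u-\bar u-\eps z\|_\infty\le\eps$, and
\[
 \|z\|_1\le\sum_x\Bigl|\frac{u(x)-\bar u(x)}\eps\Bigr|^q\le C_q\,m\,t^q(m/k_0)^{q/2}=C_qk_0 .
\]
The average $\bar u$ is determined by an integer coefficient vector with $\ell_1$ norm at most $k\le2k_0$. By \eqref{eq:count}, the logarithm of the number of pairs $(\bar u,z)$ is at most a constant times $k_0^\gamma m^{1-\gamma}=m\,t^p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Let $m$ be the largest power of two not exceeding $n^{p/4}$, and set $r^2=m/(10n)$. Let $\phi_1,\dots,\phi_m$ be the rows of a Hadamard matrix of order $m$, and define $K$ as in Lemma~\ref{lem:maurey}. Take $P_X$ uniform on $\{1,\dots,m\}^2$, and let
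\[
 \cH=\{u:\ u(j,\cdot)\in K\text{ for }j=1,\dots,m\}.
\]
Covering each of the $m$ blocks separately gives
\[
 \log N(\eps,\cH,\|\cdot\|_\infty)\le C_p\,m^2(10n)^{-p/2}\eps^{-p}\le C_p\,\eps^{-p}.
\]
For the prior, draw each $h(j,\cdot)$ independently and uniformly from $\{\pm r\phi_1,\dots,\pm r\phi_m\}$. Then $|h|=r$ and $r^2\ge n^{-1+p/4}/20$. The variable $n\langle h,h'\rangle$ is a sum of $m$ independent terms. Each equals $0.1$ or $-0.1$ with probability $1/(2m)$ apiece, and is zero otherwise. By \eqref{eq:chi},
\[
 1+\chi^2\le\Bigl(1+\frac{\cosh(0.1)-1}m\Bigr)^m\le e^{\cosh(0.1)-1}<1.006 .
\]
Thus $\frac12\sqrt{\chi^2}<0.04$.

(b) Let $r^2=n^{-2/(2+p)}/4$ and $M=\lceil200e^{nr^2}\rceil$. Take $P_X$ uniform on $\{-1,1\}^M$, and let $\cH=r\,\conv\{\pm x_1,\dots,\pm x_M\}$. For $\eps\ge r$, one ball covers $\cH$. For $\eps<r$, averages of $\lceil r^2/\eps^2\rceil$ vertices form an $\eps$-net in any $L_2(Q)$, by the same sampling argument as in Lemma~\ref{lem:maurey}. Since $p\ge2$,
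\[
 \log N(\eps,\cH,L_2(Q))\le2(r/\eps)^p(nr^2+7)\le16\,\eps^{-p}.
\]
For the uniform prior on the $2M$ vertices, \eqref{eq:chi} gives $\chi^2\le\{\cosh(nr^2)-1\}/M\le1/200$. Again $\frac12\sqrt{\chi^2}<0.04$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

\noindent\underline{Step 1. Size of the classes.}
Functions in $\cH_v$ are bounded by $\max\{\sqrt{D/n},r\}\le1/2$. Expanding in an orthonormal basis of $L_2(P_X)$ and using Cauchy--Schwarz gives $\psi_n(\delta)\le\delta\sqrt{D/n}$. Also,
\begin{equation}\label{eq:sum}
 \cH_v\subseteq\cH_0+\{trv:|t|\le1\}.
\end{equation}
For $u\in\cH_0$, rounding $u/\eps$ toward zero gives an integer vector with $\ell_1$ norm at most $\sum_xu(x)^2/\eps^2\le D/(n\eps^2)$. By \eqref{eq:count} with $\gamma=p/2$, the entropy of $\cH_0$ in supremum norm is at most $C_pDn^{-p/2}\eps^{-p}$. The segment in \eqref{eq:sum} is covered by $\lceil r/\eps\rceil$ balls. This proves the entropy bound.

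\noindent\underline{Step 2. A test that knows $v$.}
By \eqref{eq:sum}, every $h\in\cH_v$ satisfies $|\langle h,v\rangle|\ge\|h\|-2n^{-1/2}$. Reject when $|\sum_iV_iv(X_i)|\ge\sqrt{2n(L+1)}$. By (H), this test has level $e^{-L}$, and it has power at least $1-e^{-L}$ when $\|h\|\ge6\delta$. This proves (a).

\noindent\underline{Step 3. Run a fit-based test with the wrong class.}
Draw $v$ uniformly and generate data with $h=rv$. Answer all fits using $\cH_0$, with a fixed rule for choosing minimizers. This defines a level-$\alpha$ test that does not depend on $v$. By \eqref{eq:chi},
\[
 1+\chi^2\le\cosh(nr^2/D)^D\le e^{n^2r^4/(2D)}=e^{1/1800}.
\]
Its average power is therefore at most $\alpha+0.012$.

Let $u_j$ be the answer to the $j$th fit in this run. Let $g_j$ be the negative gradient of the objective at $u_j$, with respect to the inner product of $L_2(P_X)$. Both depend only on the data and the random seed of the test. Optimality over $\cH_0$ gives $\langle g_j,u_j\rangle=n^{-1/2}\|g_j\|$. By convexity, $u_j$ is also a minimizer over $\cH_v$ if
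\begin{equation}\label{eq:hidden}
 r\,|\langle g_j,v\rangle|\le n^{-1/2}\|g_j\| .
\end{equation}

\noindent\underline{Step 4. The direction $v$ stays hidden.}
Let $S_x=\sum_{i:X_i=x}V_i$. Given the data, the coordinates of $v$ are independent, with means $\mu(x)=\tanh(S_x\operatorname{artanh}r)$. Since $r\le1/2$, we have $|\mu(x)|\le4r|S_x|/3$. Moreover, $\E S_x^2\le n/D+(nr/D)^2\le2n/D$. Hence $\E\|\mu\|^2\le4nr^2/D$, and Markov's inequality gives
\[
 \P\bigl(r\|\mu\|>\tfrac12n^{-1/2}\bigr)\le16n^2r^4/D=16/900<0.018 .
\]
Given the data and the seed, $g_j$ is fixed. Hoeffding's inequality gives
\[
 \P\bigl(r|\langle g_j,v-\mu\rangle|>\tfrac12n^{-1/2}\|g_j\|\bigr)\le2\exp\Bigl(-\frac D{8nr^2}\Bigr)=2e^{-3.75\sqrt D}.
\]
Summed over at most $e^{\sqrt D}$ fits, these probabilities total less than $0.009$, because $D\ge4$. Thus \eqref{eq:hidden} holds for every $j$, except with probability $0.027$.

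Let the routine for $\cH_v$ return the answer for $\cH_0$ whenever that answer is a minimizer over $\cH_v$, and any minimizer otherwise. If \eqref{eq:hidden} holds for every $j$, the runs with $\cH_v$ and with $\cH_0$ coincide. The average power with the true class is therefore at most $\alpha+0.012+0.027$. This proves (b). \qed

\section{The Gaussian Sequence Model}\label{app:gauss}

For comparison with \citet{wei2019} and \citet{jia2025}, we record the Gaussian form of the upper bound. Norms in this section are Euclidean.

\begin{proposition}\label{prop:gauss}
Let $K\subseteq\R^d$ be closed and convex with $0\in K$. Observe $y=\theta+n^{-1/2}g$, where $g$ is standard Gaussian. Let $w=\E\sup_{u\in K,\,\|u\|\le\delta}\langle g,u\rangle$. There is a test of $\theta=0$ with level $e^{-L}$ and power at least $1-3e^{-L}$ against every $\theta\in K$ with $\|\theta\|^2\ge C(\delta^2+w/\sqrt n)$, where $C$ is universal.
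\end{proposition}
\begin{proof}
Draw an independent copy $g'$ of $g$. The vectors $y_\pm=y\pm n^{-1/2}g'$ are independent, each with distribution $N(\theta,2I_d/n)$. Compute $\hu$ as in Lemma~\ref{lem:key} with $\xi(u)=\langle y_+,u\rangle$, and reject if $\langle y_-,\hu\rangle\ge2\delta^2$. Since $\|\hu\|\le\delta$, the level is at most $e^{-L}$. The conditional power is at least $1-e^{-L}$ when $\langle\hu,\theta\rangle>4\delta^2$.

By Gaussian concentration, with probability at least $1-2e^{-L}$,
\[
 \xi(\theta)\ge\|\theta\|^2-2\delta\|\theta\|,\qquad \xi(\hu)\le\langle\hu,\theta\rangle+w\sqrt{2/n}+2\delta^2 .
\]
If also $\langle\hu,\theta\rangle\le4\delta^2$, then Lemma~\ref{lem:key} gives
\[
 \|\theta\|^2-2\delta\|\theta\|\le17\bigl(6\delta^2+w\sqrt{2/n}\bigr)+4\delta^2,
\]
which is impossible when $C$ is large enough.
\end{proof}

By Dudley's integral, an entropy bound $A\eps^{-p}$ with $p<2$ gives the threshold $O(n^{-1+p/4})$ for fixed $L$, uniformly in $d$ and with no further condition on $\theta\in K$. For the body $\{\theta:\sum_jj|\theta_j|\le1\}$, \citet{jia2025} find sample complexities $\eps^{-8/3}$ for estimation and $\eps^{-12/5}$ for testing, up to logarithms. These are the two exponents obtained from $p=2/3$. Their example is therefore, up to logarithms, as hard to test as any convex set with that entropy exponent can be.

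\end{document}
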